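\documentclass[12pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Minimax estimation of crossing marginal distributions from unlinked minima and maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent, continuously distributed variables are observed $n$ times through their minimum and maximum. The estimators of Dumitrescu and Harcourt use the list of minima and the list of maxima, but not the links between them. We determine what can be achieved from these lists and $m$ of the $n$ links, in the supnorm on an interval where the marginal distribution functions are Lipschitz. If the marginals are known to cross there once, transversally, and their difference has H\"older smoothness $\beta\ge1$, the minimax rate is $\min\{n^{-\beta/(2\beta+1)},(mn)^{-1/4}\}$. Hence the rate $n^{-1/4}$ of the original estimators at such a crossing can be improved, but the rate $n^{-1/2}$ requires a positive fraction of the links. If the marginals separate at least linearly from an unknown point, but need not meet there, the rate is $\min\{n^{-1/4},(m^2n)^{-1/6}\}$. Without links, the original estimators are locally asymptotically minimax on separated sets when the marginals are strictly ordered and mutually absolutely continuous. For given marginals which are not mutually singular, we also find the limiting error probability of the best test of crossing against touching based on the two lists.
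\end{abstract}

\noindent{\em Keywords}: broken sample; minimax lower bound; nonparametric estimation; unordered pairs.

\noindent{\em AMS Classification}: Primary 62G05; Secondary 62C20, 62G30.

\section{Introduction}

A distribution function can be estimated from $n$ direct observations at the rate $n^{-1/2}$, whatever its shape or smoothness. Suppose instead that $X_i\sim F_1$ and $Y_i\sim F_2$, $1\le i\le n$, are independent, that $F_1,F_2$ are continuous, and that only $U_i=\min\{X_i,Y_i\}$ and $V_i=\max\{X_i,Y_i\}$ are recorded. Measurements on homologous chromosomes are of this kind \cite{LQ}. For such data, Dumitrescu and Khmaladze \cite{DK} found a separation boundary of order $n^{-1/4}$ when testing $F_1=F_2$.

Dumitrescu and Harcourt \cite{DH} estimate $G_1=\min\{F_1,F_2\}$ and $G_2=\max\{F_1,F_2\}$ by solving a quadratic equation. Its coefficients are given by the empirical distribution functions $F_n^{(1)}$ of the minima and $F_n^{(2)}$ of the maxima; a similar inversion is used for anonymous bids in \cite{Lamy}. They prove a functional central limit theorem on sets where $F_1$ and $F_2$ are separated, and report difficulties near an intersection. Recently, Hlibiciuc and Leahu \cite{HL} described all pairs $(F_1,F_2)$ compatible with the separate laws of $U$ and $V$. They also bounded the error of the estimators of \cite{DH} by a multiple of $n^{-1/4}$ on the whole line. Using the joint empirical law of $(U,V)$, they obtained the order $(\log n/n)^{1/2}$ for distinct marginals. These are upper bounds, and they leave open whether the loss at an intersection is due to the estimators or to the statistic $(F_n^{(1)},F_n^{(2)})$ itself.

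In this article we answer that question. We allow any procedure based on $F_n^{(1)}$, $F_n^{(2)}$ and the first $m$ pairs $(U_i,V_i)$, where $0\le m\le n$. The case $m=n$ is the complete sample, and $m=0$ is the information used in \cite{DH}. Intermediate values arise when the smaller and the larger measurements are filed separately and only a subsample can be linked again. We obtain the following minimax rates for the supnorm on an interval where $F_1,F_2$ are Lipschitz; the classes are defined in Section \ref{sec:rates}.

\begin{center}
\begin{tabular}{l|l}
What is known about $F_1-F_2$ on the interval & Minimax rate\\ \hline
it is bounded away from zero at one endpoint & $\min\{n^{-1/4},\,m^{-1/2}\}$\\
its modulus grows at least linearly from an unknown point & $\min\{n^{-1/4},\,(m^2n)^{-1/6}\}$\\
in addition, it changes sign and has smoothness $\beta\ge1$ & $\min\{n^{-\beta/(2\beta+1)},\,(mn)^{-1/4}\}$
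\end{tabular}
\end{center}

Thus, without links, a distribution function at a crossing is estimated at a rate usually associated with densities. Moreover, the two sources of information can be worth more together than apart. In the second line with $m=n^{1/2}$, the lists alone and the linked pairs alone each give $n^{-1/4}$, while together they give $n^{-1/3}$. Two further results concern $m=0$ and have exact constants. Section \ref{sec:eff} shows that the limit theorem of \cite{DH} is optimal for strictly ordered, mutually absolutely continuous marginals. Section \ref{sec:test} gives an arccosine formula for the error in choosing between the two variants at an intersection, when the marginals are given and not mutually singular.

Two lists without their links form a broken sample \cite{DFG}. Bai and Hsing \cite{BH} computed the second moment of its likelihood ratio against independence, and Jiao, Wu and Xu \cite{JWX} settled the corresponding detection problem and studied the limiting power. There the laws being compared have the same marginals. We need to compare laws with different marginals, which the complete sample may separate perfectly. To do so, we extend the second moment calculation to complex kernels and apply the Schwarz lemma.

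\section{Unlinked minima and maxima}

Put $Q=(F_1+F_2)/2$, $D=(F_1-F_2)/2$ and $\bar F_j=1-F_j$. We often write the pair $(F_1,F_2)$ as $Q\pm D$, and note that $|dD|\le dQ$. Let $P$ be the law of $(U,V)$, and let $\mu,\nu$ be its marginals, with distribution functions $F^{(1)},F^{(2)}$. Then
\begin{gather}
F^{(1)}=2Q-Q^2+D^2,\qquad F^{(2)}=Q^2-D^2,\label{marg}\\
dP(u,v)=2\{dQ(u)dQ(v)-dD(u)dD(v)\},\quad u<v.\label{joint}
\end{gather}
Also $d\mu=\bar F_2dF_1+\bar F_1dF_2$ and $d\nu=F_2dF_1+F_1dF_2$. The targets are $G_1=Q-|D|$ and $G_2=Q+|D|$. With
$$Q_n=\{F_n^{(1)}+F_n^{(2)}\}/2,\qquad \Delta_n=Q_n^2-F_n^{(2)},$$
the estimators of \cite{DH} are $G_{1n}=Q_n-(\Delta_n)_+^{1/2}$ and $G_{2n}=Q_n+(\Delta_n)_+^{1/2}$.

We write $P^{[n]}$ for the law of $(F_n^{(1)},F_n^{(2)})$ when sampling from $P$, and $\TV$ for the total variation distance. The symbol $\|\cdot\|$ denotes the $L^2$ norm under the probability measure at hand. The {\em overlap} of $F_1$ and $F_2$ is $\int dF_1\wedge dF_2$.

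\begin{lemma}\label{lem:kernel}
If the overlap is at least $2a>0$, then $P$ has a density $k$ with respect to $\mu\otimes\nu$, and $\|k\|^2\le8/a$. The maximal correlation of $U$ and $V$ is at most $1-a^2/32$.
\end{lemma}

{\bf Proof.} Let $\lambda\le dF_1\wedge dF_2$ be a measure of mass $2a$ and let $x_0$ be its median, so that $a\le F_j(x_0)\le1-a$. Write $P=P_{12}+P_{21}$, where $dP_{ij}=\ind_{\{u<v\}}dF_i(u)dF_j(v)$. Since $d\mu\ge\bar F_jdF_i$ and $d\nu\ge F_idF_j$, the measure $P_{ij}$ has a density $k_{ij}$ satisfying
$$k_{ij}(u,v)\le\frac1{\bar F_j(u)F_i(v)}\le\frac1a\Big\{\frac1{\bar F_j(u)}+\frac1{F_i(v)}\Big\}.$$
The last step holds because $u\le x_0$ or $v\ge x_0$. Each term in braces has $P_{ij}$-integral at most one. Hence $\|k_{ij}\|^2=\int k_{ij}\,dP_{ij}\le2/a$, which gives the first claim.

Let $f(U)$ and $g(V)$ have mean zero, variance one and correlation $\varrho$. Put $\epsilon^2=\E\{f(U)-g(V)\}^2=2(1-\varrho)$. Let $\lambda_-,\lambda_+$ be the normalized restrictions of $\lambda$ to the left and right of $x_0$, and set $\gamma=\int g\,d\lambda_+$ and $\gamma'=\int f\,d\lambda_-$. The measure $P$ dominates each of
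$$a\,\mu|_{(-\infty,x_0]}\otimes\lambda_+,\qquad a\,\lambda_-\otimes\nu|_{(x_0,\infty)},\qquad a^2\lambda_-\otimes\lambda_+.$$
By Jensen's inequality, each of $\|\{f(U)-\gamma\}\ind_{\{U\le x_0\}}\|$, $\|\{g(V)-\gamma'\}\ind_{\{V>x_0\}}\|$ and $|\gamma-\gamma'|$ is therefore at most $\epsilon/a$. As $U>x_0$ implies $V>x_0$, the triangle inequality gives $1\le\|f(U)-\gamma\|\le4\epsilon/a$. \hfill$\Box$

\medskip
In the next bound, the sample size multiplies only the change in the marginals.

\begin{lemma}\label{lem:stable}
Under the assumption of Lemma \ref{lem:kernel}, let $\tilde P$ be any law with density $\tilde k\in L^2(\mu\otimes\nu)$ and marginals $\tilde\mu,\tilde\nu$. There is a constant $C$, depending only on $a$, such that for all $n$
$$\TV(\tilde P^{[n]},P^{[n]})\le C\Big\{\|\tilde k-k\|+n^{1/2}\Big\|\frac{d\tilde\mu}{d\mu}-1\Big\|+n^{1/2}\Big\|\frac{d\tilde\nu}{d\nu}-1\Big\|\Big\}.$$
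\end{lemma}

{\bf Proof.} For a complex kernel $q\in L^2(\mu\otimes\nu)$, let
$$L_n(q)=\frac1{n!}\sum_\sigma\prod_{i=1}^nq(u_i,v_{\sigma(i)}),$$
where $\sigma$ runs over all permutations. Then $L_n(k)$ is the density, with respect to $\mu^n\otimes\nu^n$, of the sample after the $V_i$ have been shuffled. It is thus enough to bound $\|L_n(\tilde k)-L_n(k)\|$.

Let $K$ be the integral operator with kernel $q$, with singular values $s_0\ge s_1\ge\cdots$. The function $L_n(q)$ is the kernel of $K^{\otimes n}$ composed with the projection on symmetric functions. The singular values of this operator are the products $\prod_js_j^{n_j}$ with $\sum_jn_j=n$. So, if $s_1<1$,
\begin{equation}\label{second}
\|L_n(q)\|^2=\sum_{n_0+n_1+\cdots=n}\ \prod_js_j^{2n_j}\le\max\{1,s_0\}^{2n}\prod_{j\ge1}(1-s_j^2)^{-1}.
\end{equation}
For $q=k$, the identity is that of \cite{BH} and \cite[Theorem 1]{JWX}.

Let $N$ be the expression in braces in the statement, and put $\eta=a^2/64$. We may assume $0<N\le\eta$. Take $q=k+z(\tilde k-k)$, with $z$ complex and $|z|\le\eta/N$. The second singular value of $k$ is the maximal correlation, which is at most $1-2\eta$. Hence $s_1\le1-\eta$, and also $\sum_js_j^2\le(\|k\|+1)^2$.

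Now split $L^2(\mu)$ and $L^2(\nu)$ into constants and centred functions. The norms of the four blocks of $K$ are bounded by the entries of
$$\begin{pmatrix}1&\eta n^{-1/2}\\ \eta n^{-1/2}&1-\eta\end{pmatrix}.$$
The largest eigenvalue of this matrix is at most $1+\eta/n$, so $s_0\le1+\eta/n$. By \eqref{second}, $\|L_n(q)\|\le B$ for a constant $B$ depending only on $a$.

The map $z\mapsto L_n(q)-L_n(k)$ is a polynomial with values in a Hilbert space. It vanishes at $0$ and has norm at most $2B$ for $|z|\le\eta/N$. By the Schwarz lemma, its norm at $z=1$ is at most $2BN/\eta$. \hfill$\Box$

\medskip
Let ${\cal D}_{n,m}$ denote the data consisting of $F_n^{(1)}$, $F_n^{(2)}$ and $(U_i,V_i)_{i\le m}$. We fix $J=[-1,1]$, and write $\|\cdot\|_J$ for the supnorm and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm on $J$.

\begin{theorem}\label{thm:tv}
Let $Q\pm D$ and $Q\pm\tilde D$ be two pairs of continuous distribution functions which agree outside $J$. Suppose that, on $J$, all four functions take values in $[a,1-a]$ and are absolutely continuous, with densities at least $a>0$. Then the total variation distance between the two laws of ${\cal D}_{n,m}$ is at most
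$$C\big\{(m+1)^{1/2}\|(\tilde D-D)'\|_2+n^{1/2}\|(\tilde D^2-D^2)'\|_2\big\},$$
where $C$ depends only on $a$.
\end{theorem}

{\bf Proof.} Put $\delta=\tilde D-D$. The data are a function of two independent parts: the labelled pairs $(X_i,Y_i)_{i\le m}$, and the two lists formed by the other $n-m$ pairs. The $\chi^2$ divergence between the two laws of $X$, or of $Y$, is at most $\|\delta'\|_2^2/a$. By Pinsker's inequality, the first part contributes at most $(m/a)^{1/2}\|\delta'\|_2$.

For the second part we use Lemma \ref{lem:stable}, the overlap being at least $2a$. On $J$, the densities $\mu'$ and $\nu'$ are at least $2a^2$. By \eqref{marg}, the two marginal terms are bounded by $Cn^{1/2}\|(\tilde D^2-D^2)'\|_2$. By \eqref{joint},
$$d\tilde P-dP=-2\{d\delta(u)\,d\tilde D(v)+dD(u)\,d\delta(v)\},\qquad u<v.$$
In the first product $u\in J$, so $v>-1$ and $d\nu\ge2a\,dQ\ge2a|d\tilde D|$. In the second $v\in J$, so $u<1$ and $d\mu\ge2a|dD|$. Consequently
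$$|\tilde k-k|(u,v)\le\frac1a\Big\{\frac{|\delta'(u)|}{\mu'(u)}\ind_J(u)+\frac{|\delta'(v)|}{\nu'(v)}\ind_J(v)\Big\},$$
and $\|\tilde k-k\|\le C\|\delta'\|_2$. \hfill$\Box$

\section{Minimax rates near an intersection}\label{sec:rates}

Fix $0<\kappa\le1/16$, $M\ge1$ and $\beta\ge1$. With $l=\lceil\beta\rceil-1$, let $|D|_\beta$ be the maximum of $\|D\|_J,\dots,\|D^{(l)}\|_J$ and the H\"older constant of order $\beta-l$ of $D^{(l)}$ on $J$. We consider three nested classes.
\begin{itemize}
\item ${\cal A}$ consists of the continuous pairs which are $M$-Lipschitz on $J$ and have $D(1)\ge\kappa/2$. The sign of $D(1)$ only fixes the labels.
\item ${\cal N}$ consists of the pairs in ${\cal A}$ such that $|D(x)|\ge\kappa|x-c|$ on $J$, for some $c\in[-1/4,1/4]$. The marginals may cross, touch or narrowly miss each other at $c$.
\item ${\cal C}_\beta$ consists of the pairs in ${\cal N}$ with $D(-1)<0$ and $|D|_\beta\le M$. The marginals cross at the unknown point $c$. For $\beta=1$ the condition on $|D|_\beta$ is automatic.
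\end{itemize}
The minimax risk over a class ${\cal F}$ is
$${\cal R}_{n,m}({\cal F})=\inf_{\hat G_1,\hat G_2}\ \sup_{\cal F}\ \E\max_{j=1,2}\|\hat G_j-G_j\|_J,$$
where the infimum is over estimators based on ${\cal D}_{n,m}$.

We first collect the stochastic bounds needed for estimation. For $x\in J$,
$$D(x)D(1)=Q(x)Q(1)-\{\mathrm{pr}(U\le x,V\le1)+\mathrm{pr}(V\le x)\}/2.$$
For $m\ge1$, let $\Gamma_m(x)$ be the empirical version of the right side, computed from the linked pairs. Set $d_m=\max\{\Gamma_m(1),\kappa^2/4\}^{1/2}$ and $\bar D_m=\Gamma_m/d_m$. Apart from the truncation, this is the anchored estimator of \cite{HL}. Given $0<w\le1$ and $c\in J$, define
$$[g]_c=\sup_{x,y\in J}\frac{|g(x)-g(y)|}{w+|x-c|+|y-c|}.$$

\begin{lemma}\label{lem:noise}
Uniformly over ${\cal A}$, $c$ and $w$, we have $\E\|Q_n-Q\|_J\le Cn^{-1/2}$ and
\begin{align*}
\E\|\Delta_n-D^2\|_J&\le Cn^{-1/2},&\E[\Delta_n-D^2]_c&\le C(nw)^{-1/2},\\
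\E\|\bar D_m-D\|_J&\le Cm^{-1/2},&\E[\bar D_m-D]_c&\le C(mw)^{-1/2}.
\end{align*}
\end{lemma}

{\bf Proof.} Let $H$ be a possibly defective distribution function which is $2M$-Lipschitz on $J$, and let $H_n$ be its empirical version. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\|H_n-H\|_J\le Cn^{-1/2}$. Suppose an interval has mass $q$ and contains $N$ observations. By the same inequality, applied conditionally on $N$, the expected oscillation of $H_n-H$ on this interval is at most
$$C\,\E(N^{1/2})/n+\E|N/n-q|\le C(q/n)^{1/2}.$$
Using the intervals $J\cap[c-2^jw,c+2^jw]$, we get
$$\E[H_n-H]_c\le C\sum_{j\ge0}\frac{(2^jw/n)^{1/2}}{2^{j}w}\le C(nw)^{-1/2}.$$

We have $[fg]_c\le\|f\|_J[g]_c+\|g\|_J[f]_c$ and $[Q]_c,[D]_c\le M$. The two bounds therefore pass to
$$\Delta_n-D^2=(Q_n-Q)^2+2Q(Q_n-Q)-\{F_n^{(2)}-F^{(2)}\}$$
and, with $m$ in place of $n$, to $\zeta=\Gamma_m-D(1)D$. Finally, $\bar D_m-D=[\zeta+\{D(1)-d_m\}D]/d_m$, where $d_m\ge\kappa/2$ and $|D(1)-d_m|\le\|\zeta\|_J/\kappa$. \hfill$\Box$

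\begin{theorem}\label{thm:rates}
For all $n\ge1$ and $0\le m\le n$, up to factors depending only on $\kappa$, $M$ and $\beta$,
\begin{align*}
{\rm(i)}\quad&{\cal R}_{n,m}({\cal A})\asymp\min\{n^{-1/4},\ m^{-1/2}\},\\
{\rm(ii)}\quad&{\cal R}_{n,m}({\cal N})\asymp\min\{n^{-1/4},\ (m^2n)^{-1/6}\},\\
{\rm(iii)}\quad&{\cal R}_{n,m}({\cal C}_\beta)\asymp\min\{n^{-\beta/(2\beta+1)},\ (mn)^{-1/4}\}.
\end{align*}
For $m=0$ the second terms are read as $+\infty$.
\end{theorem}

{\bf Proof.} In each part, let $\varepsilon$ denote the claimed rate. Then
\begin{align*}
\text{in (ii),}\quad\varepsilon&=n^{-1/2}/w,& w&=\max\{n^{-1/4},(m/n)^{1/3}\};\\
\text{in (iii),}\quad\varepsilon&=(nw)^{-1/2},& w&=\max\{n^{-1/(2\beta+1)},(m/n)^{1/2}\}.
\end{align*}

{\em Lower bounds.} We use Le Cam's two-point method. It suffices to find two pairs in the class whose values of $G_2(0)$ differ by a multiple of $\varepsilon$, and for which the bound of Theorem \ref{thm:tv} is at most $1/2$.

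Call $Q\pm D$ a {\em regular crossing} if $D(0)=0$, $|D|_\beta\le M/2$ and the following hold on $J$: $0<F_j<1$, the $F_j$ have densities between a positive constant and $M/2$, and $D'\ge2\kappa$. For an example, take $Q$ uniform on $[-2,2]$ and $D(x)=x/8$ on $J$, continued linearly to zero at $\pm2$. We fix a regular crossing and let $\tau>0$ be a small constant.

(i). Let $D_0=(|D|-\kappa)_+$, which vanishes on a neighbourhood of $0$ in $J$. Let $\varphi$ be smooth and supported in that neighbourhood, with $\varphi(0)=1$. The pairs $Q\pm D_0$ and $Q\pm(D_0+\tau\varepsilon\varphi)$ belong to ${\cal A}$ and differ by $\tau\varepsilon$ at $0$. The bound of Theorem \ref{thm:tv} is at most $C\{(m+1)^{1/2}\tau\varepsilon+n^{1/2}\tau^2\varepsilon^2\}\le C'\tau$.

(ii). Let $\varphi$ be smooth and supported in $(-1,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[-1/2,1/2]$. We open a gap at the intersection by setting
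\begin{equation}\label{gap}
D_s=(D^2+s\varphi)^{1/2},\qquad 0\le s\le 1.
\end{equation}
Since $|D|\ge\kappa$ where $\varphi'\ne0$, we have $|D_s'|\le|D'|+Cs$ on $J$. Also $|D|\le D_s\le|D|+s^{1/2}$. So, for small $s$, the pairs $Q\pm D_s$ lie in ${\cal N}$ and satisfy the assumptions of Theorem \ref{thm:tv} with a fixed $a$. On $J$ we have $D_s^2\ge(s+x^2)/C$, and hence
$$\Big|\frac{\partial D_s'}{\partial s}\Big|=\Big|\frac{\varphi'}{2D_s}-\frac{\varphi D_s'}{2D_s^2}\Big|\le\frac C{s+x^2},\qquad\Big\|\frac{\partial D_s'}{\partial s}\Big\|_2\le Cs^{-3/4}.$$
Compare $s=\tau w^2$ with $t=s+\tau n^{-1/2}\le2s$. We have $n^{1/2}\|(D_t^2-D_s^2)'\|_2=\tau\|\varphi'\|_2$. As $nw^3\ge\max\{m,1\}$, also
$$(m+1)^{1/2}\|D_t'-D_s'\|_2\le C\tau^{1/4}\{(m+1)/(nw^3)\}^{1/2}\le2C\tau^{1/4}.$$
The values at $0$ differ by $t^{1/2}-s^{1/2}\ge\tau^{1/2}\varepsilon/3$.

(iii). Let $\varphi$ be smooth and supported in $[-1/4,1/4]$, with $\varphi(0)=1$. Put $\delta(x)=\tau\varepsilon\varphi(x/w)$ and $\tilde D=D+\delta$. Since $\varepsilon\le w^\beta\le w$, both $|\delta|_\beta$ and $\|\delta'\|_J$ are at most $C\tau$. Thus $\tilde D'\ge\kappa$ on $J$, the zero of $\tilde D$ in $J$ lies in $[-1/4,1/4]$, and $Q\pm\tilde D\in{\cal C}_\beta$.

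The support of $\delta$ has length at most $w$, and $|D|\le Mw$ there. Hence $(\tilde D^2-D^2)'=2(D'\delta+D\delta'+\delta\delta')$ is bounded by $C\tau\varepsilon$, and
$$n\|(\tilde D^2-D^2)'\|_2^2\le C\tau^2n\varepsilon^2w=C\tau^2,\qquad(m+1)\|\delta'\|_2^2\le C\tau^2\frac{m+1}{nw^2}\le2C\tau^2.$$
The values at $0$ differ by $\tau\varepsilon$. This completes the lower bounds.

\smallskip
{\em Upper bounds.} Since $Q_n$ has risk at most $Cn^{-1/2}$, it suffices to estimate $|D|$. We have $|(\Delta_n)_+^{1/2}-|D||\le|\Delta_n-D^2|^{1/2}$. By Lemma \ref{lem:noise}, $(\Delta_n)_+^{1/2}$ and $|\bar D_m|$ have risks at most $Cn^{-1/4}$ and $Cm^{-1/2}$. This proves (i), and also (ii) for $m\le n^{1/4}$.

In the remaining cases we replace $w$ by $w/4$ and use a minimum distance estimator. A candidate $(B,b)$ consists of the half-difference $B$ of a pair in the class, restricted to $J$, and an admissible value $b$ of $c$ for that pair. Set
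$$\Lambda(B,b)=\begin{cases}
w^{-1}\|\Delta_n-B^2\|_J+w[\bar D_m-B]_b&\text{in (ii)},\\
[\Delta_n-B^2]_b+w[\bar D_m-B]_b&\text{in (iii), if }(m/n)^{1/2}>n^{-1/(2\beta+1)},\\
[\Delta_n-B^2]_b&\text{in (iii), otherwise}.
\end{cases}$$
The criterion is continuous on the separable space of candidates. We can therefore choose $(\hat D,\hat c)$ measurably, with $\Lambda(\hat D,\hat c)$ within $1/n$ of the infimum. Both $\Lambda(D,c)$ and $\Lambda(\hat D,\hat c)$ are at most $R=\Lambda(D,c)+1/n$, and $\E R\le C\varepsilon$ by Lemma \ref{lem:noise}.

Write $e=\hat D-D$, $d=|\hat c-c|$ and $\ell(x)=|x-c|+|x-\hat c|\ge d$. When $\Lambda$ contains $\bar D_m$, we have $|e(x)-e(y)|\le(R/w)\{2w+\ell(x)+\ell(y)\}$. In particular,
\begin{equation}\label{bridge}
|e(x)-e(c+w)|\le8R\qquad\text{if }d<w\text{ and }|x-c|\le w.
\end{equation}

(ii). Here $|\hat D^2-D^2|\le2Rw$ and $|\hat D|+|D|\ge\kappa\ell$. So $||\hat D|-|D||\le2R/\kappa$ wherever $\ell\ge w$. If $\ell(x)<w$, then $d<w$ and $|x-c|<w$. In that case $D$ and $\hat D$ are both positive at $c+w$, so $|e(c+w)|\le2R/\kappa$. By \eqref{bridge}, $|e(x)|\le CR$.

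(iii). The function $\hat D+D$ vanishes at some $z$ between $c$ and $\hat c$, where $\ell(z)=d$. Comparing the values of $\hat D^2-D^2$ at $x$ and $z$ gives
$$|\hat D^2(x)-D^2(x)|\le R\{2w+\ell(x)+d\}\le2R\{w+\ell(x)\}.$$
If $x$ is not strictly between $c$ and $\hat c$, then $|\hat D(x)+D(x)|\ge\kappa\ell(x)$. For such $x$,
\begin{equation}\label{outer}
|e(x)|\le4R/\kappa\qquad\text{whenever }\ell(x)\ge w.
\end{equation}
Suppose $d\ge w$. Then \eqref{outer} holds at all such points, and gives $\kappa d\le|e(c)|\le4R/\kappa$. As $e$ is $2M$-Lipschitz, $\|e\|_J\le CR$.

Suppose $d<w$. Then \eqref{outer} covers $|x-c|\ge w$. If $\Lambda$ contains $\bar D_m$, then \eqref{bridge} covers the rest of $J$. Otherwise $w^\beta\le\varepsilon$, and on $[c-w,c+2w]$ the function $e$ is within $Cw^\beta$ of a polynomial of degree at most $l$. The supremum of this polynomial on $[c-w,c+2w]$ is at most a constant, depending on $l$, times its supremum on $[c+w,c+2w]$. Hence $\|e\|_J\le C(R+w^\beta)$. \hfill$\Box$

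\begin{remark}
{\rm The proof of (iii) bounds $\hat D-D$, so $F_1$ and $F_2$ themselves are estimated at this rate. The lower bound in (iii) holds on every supnorm neighbourhood in ${\cal C}_\beta$ of every regular crossing, with a constant depending on both.}
\end{remark}

The minimum distance estimators require knowledge of $\kappa$, $M$ and $\beta$. For $m=0$ and $\beta=1$, it is enough to subtract from $\Delta_n$ its minimum over $J$.

\begin{theorem}\label{thm:explicit}
Let $A_n=(\Delta_n-\min_J\Delta_n)^{1/2}$. The estimators $Q_n-A_n$ and $Q_n+A_n$ have risk at most $Cn^{-1/3}$ over ${\cal C}_1$. In contrast, at every pair in ${\cal C}_1$,
$$n^{1/4}\{G_{2n}(c)-G_2(c)\}\Rightarrow\{p(1-p)Z_+\}^{1/2},$$
where $p=F_1(c)\in(0,1)$ and $Z$ is standard normal.
\end{theorem}

{\bf Proof.} Take $w=n^{-1/3}$ and $R=[\Delta_n-D^2]_c$, so that $\E R\le Cw$. On $J$,
$$|\Delta_n(x)-\Delta_n(c)-D^2(x)|\le R\{w+|D(x)|/\kappa\}.$$
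It follows that
\begin{equation}\label{min}
0\le\Delta_n(c)-\min_J\Delta_n\le Rw+R^2/(4\kappa^2).
\end{equation}
Hence $|A_n^2-D^2|\le R|D|/\kappa+\theta$, with $\theta=2Rw+R^2/(4\kappa^2)$. If $t=|A_n-|D||>0$, division by $A_n+|D|\ge\max\{t,|D|\}$ gives $t\le R/\kappa+\theta/t$. Thus $t\le R/\kappa+\theta^{1/2}\le C(R+w)$, which proves the first claim.

Since $|dD|\le dQ$ and $D(\pm1)\neq0$, we have $0<p<1$. Direct expansion gives
\begin{equation}\label{degenerate}
\Delta_n(c)=\{Q_n(c)-p\}^2-\frac1n\sum_{i=1}^n(\ind_{\{X_i\le c\}}-p)(\ind_{\{Y_i\le c\}}-p).
\end{equation}
Therefore $n^{1/2}\Delta_n(c)\Rightarrow p(1-p)Z$, which proves the second claim. \hfill$\Box$

\section{Efficiency under dominance}\label{sec:eff}

From now on $m=0$. Let ${\cal H}$ be the space of sums $f(U)+g(V)$, with $f\in L^2(\mu)$ and $g\in L^2(\nu)$ centred. When the overlap is positive, Lemma \ref{lem:kernel} shows that $\|f(U)+g(V)\|$ is equivalent to $\|f\|+\|g\|$. Then ${\cal H}$ is closed in $L^2(P)$, and we may identify its elements with the pairs $(f,g)$. Projection on ${\cal H}$ also gives the first order term in the expansion of conditional expectations given two lists in \cite{HLP}.

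Let ${\cal S}$ be a nonempty set on which $|D|$ is bounded away from zero. Let $\mathbb G_j$ be the Gaussian limit of $n^{1/2}(G_{jn}-G_j)$ on ${\cal S}$, obtained by linearization as in \cite{DH} from the joint limit of the two empirical processes. Let $\Phi$ be the space of bounded $\phi=(\phi_1,\phi_2)$ with $\int\phi_j\,dF_j=0$. The subscript $n,\phi$ refers to the marginals $(1+n^{-1/2}\phi_j)dF_j$.

\begin{theorem}\label{thm:eff}
Suppose that $F_1$ and $F_2$ are mutually absolutely continuous, and that $F_1(x)\ne F_2(x)$ whenever $0<Q(x)<1$. Then, for $j=1,2$ and any estimators $\hat G_{jn}$ based on $(F_n^{(1)},F_n^{(2)})$,
$$\sup_I\ \liminf_{n\to\infty}\ \max_{\phi\in I}\ n^{1/2}\,\E_{n,\phi}\sup_{\cal S}|\hat G_{jn}-G_{j,n,\phi}|\ \ge\ \E\sup_{\cal S}|\mathbb G_j|,$$
where $I$ runs over the finite subsets of $\Phi$. Equality holds for $\hat G_{jn}=G_{jn}$.
\end{theorem}

{\bf Proof.} Let $s_\phi=\E\{\phi_1(X)+\phi_2(Y)\mid U,V\}$, and let $\psi_\phi$ be its projection on ${\cal H}$. We first show that the $\psi_\phi$ are dense in ${\cal H}$. After the transformation $x\mapsto Q(x)$, we may assume that $Q$ is uniform on $(0,1)$, so that the $F_j$ are Lipschitz. If $f(U)+g(V)\in{\cal H}$ is orthogonal to every $s_\phi$, its conditional expectations given $X$ and given $Y$ vanish. By mutual absolute continuity, for almost every $x$ and both values of $j$,
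$$f(x)\bar F_j(x)+g(x)F_j(x)+\int_0^xf\,dF_j+\int_x^1g\,dF_j=0.$$
This linear system for $f(x),g(x)$ has determinant $F_2(x)-F_1(x)\ne0$. Hence $f$ and $g$ have locally absolutely continuous versions on $(0,1)$. Differentiation gives $f'\bar F_j+g'F_j=0$ for $j=1,2$, so $f'=g'=0$. Being centred, $f$ and $g$ vanish.

Next, let $P'_{n,\phi}$ have $P$-density proportional to $1+\tanh(n^{-1/2}\psi_\phi)$. This law need not come from independent $X$ and $Y$. The $P$-densities of $P_{n,\phi}$ and $P'_{n,\phi}$ are uniformly bounded and tend to one. Their difference, multiplied by $n^{1/2}$, converges in $L^2(P)$ to $s_\phi-\psi_\phi$, whose conditional expectations given $U$ and given $V$ are zero. So the marginal densities of the two laws differ by $o(n^{-1/2})$ in $L^2(\mu)$ and $L^2(\nu)$. We apply Lemma \ref{lem:stable} at $P_{n,\phi}$, whose $P$-density tends to one uniformly and whose overlap stays bounded away from zero. With dominated convergence for the first term, it gives
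\begin{equation}\label{transfer}
\TV\big(P_{n,\phi}^{[n]},(P'_{n,\phi})^{[n]}\big)\longrightarrow0.
\end{equation}

Fix $x_1,\dots,x_d\in{\cal S}$. By \eqref{marg}, the vector $(G_j(x_i))_{i\le d}$ is a smooth function of the values of $F^{(1)},F^{(2)}$ at these points. This defines it at $P'_{n,\phi}$ too, where it differs from its value at $P_{n,\phi}$ by $o(n^{-1/2})$. The laws $P'_{n,\phi}$ lie on differentiable paths with scores $\psi_\phi$, and these scores form a dense linear subspace of ${\cal H}$. The influence function of $(G_{jn}(x_i))_{i\le d}$ has components in ${\cal H}$, so it is the efficient influence function for these paths.

We now use the local asymptotic minimax theorem \cite[Theorem 25.21]{vdV}. For an independent sample, a linear tangent set, a differentiable functional and a subconvex loss, it bounds the $\sup_I\liminf_n\max_I$ risk from below. The bound is the expected loss of a centred normal vector with the covariance of the efficient influence function. We apply it to $P'_{n,\phi}$ with the loss $\min\{\max_i|y_i|,K\}$. This loss is bounded and Lipschitz, so by \eqref{transfer} the bound passes to $P_{n,\phi}$ for estimators based on the two lists. Letting $K\to\infty$ and the points fill a dense subset of ${\cal S}$ proves the inequality.

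Finally, under $P_{n,\phi}$ the two centred empirical processes have the same joint limit as under $P$. By Taylor expansion, $n^{1/2}(G_{jn}-G_{j,n,\phi})\Rightarrow\mathbb G_j$ on ${\cal S}$. The supremum of this process is bounded by a constant times the sum of the suprema of the two empirical processes. It is therefore uniformly integrable, and equality follows. \hfill$\Box$

\begin{remark}
{\rm At a pair in ${\cal C}_1$, the estimators $G_{jn}$ can be improved even away from the crossing. By \eqref{min}, $\min_J\Delta_n=\Delta_n(c)+O_P(n^{-2/3})$. By \eqref{degenerate}, $n^{1/2}\min_J\Delta_n$ is then asymptotically centred normal. It is asymptotically uncorrelated with $Q_n(x)$, and its limiting covariance with $n^{1/2}\Delta_n(x)$ is $\prod_{j}\{F_j(x\wedge c)-pF_j(x)\}$. If $D(x)\neq0$ and $0<F_1(x),F_2(x)<1$, subtracting a suitable multiple of $\min_J\Delta_n$ from $G_{jn}(x)$ thus strictly lowers the asymptotic variance.}
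\end{remark}

\section{Crossing or touching}\label{sec:test}

Suppose that $F_1(c)=F_2(c)=p\in(0,1)$. Let $(F_1^*,F_2^*)$ be obtained by interchanging $F_1$ and $F_2$ to the right of $c$; this turns a crossing into a contact without crossing. The two variants have the same $\mu$ and $\nu$, an ambiguity noted in \cite{DH,HL,Lamy}. The fluctuations of the two lists still carry some information on the variant, and we now determine how much.

Put $S=\ind_{\{X\le c\}}-\ind_{\{Y\le c\}}$ and
\begin{align*}
r_-&=\sup_{f,g}\mathrm{corr}\{S,\ f(U\wedge c)+g(V\wedge c)\},\\
r_+&=\sup_{f,g}\mathrm{corr}\{S,\ f(U\vee c)+g(V\vee c)\},
\end{align*}
where the summands are square integrable. With $h=dD/dQ$, let $\rho_-=\int_{-\infty}^ch^2dQ$ and $\rho_+=\int_c^\infty h^2dQ$.

\begin{theorem}\label{thm:test}
Suppose that $F_1$ and $F_2$ are not mutually singular. Among tests of $(F_1,F_2)$ against $(F_1^*,F_2^*)$ based on $(F_n^{(1)},F_n^{(2)})$, the smallest average of the two error probabilities converges to
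$$\pi^{-1}\arccos r,\qquad r=r_-r_+.$$
Moreover,
$$\frac{\rho_-\rho_+}{(1-\rho_-)(1-\rho_+)}\le r^2\le\frac{\rho_-\rho_+}{p(1-p)}<1.$$
In particular, the limit is positive. It is less than $1/2$ if and only if $F_1$ and $F_2$ differ somewhere on each side of $c$.
\end{theorem}

{\bf Proof.} We first compare the covariances on ${\cal H}$ under the two laws $P$ and $P^*$. Let $T=\ind_{\{U\le c\}}+\ind_{\{V\le c\}}$, $W_-=(U\wedge c,V\wedge c)$ and $W_+=(U\vee c,V\vee c)$. Let ${\cal H}_0\subset{\cal H}$ consist of the centred functions of $T$. Let ${\cal H}_\pm$ be the closed subspace of ${\cal H}$ formed by the additive functions of $W_\pm$ with zero mean given $T$. We have $f(u)=f(u\wedge c)+f(u\vee c)-f(c)$, and every function of $T$ is almost surely an additive function of $W_-$, and also of $W_+$. Hence ${\cal H}={\cal H}_-+{\cal H}_0+{\cal H}_+$.

Given $(T,S)$, the vectors $W_-$ and $W_+$ are independent. Indeed, if $S=0$ one of them is constant, and otherwise one depends only on $X$ and the other only on $Y$. Also $S$ is a fair sign given $T=1$, and $S=0$ otherwise. Therefore $\E(\psi\mid T,S)=S\,\E(\psi S)/\E S^2$ for $\psi\in{\cal H}_\pm$. As $S$ is orthogonal to ${\cal H}_0$, the projection of $S/\|S\|$ on ${\cal H}_\pm$ is $r_\pm\psi_\pm$ for some unit vector $\psi_\pm\in{\cal H}_\pm$. It follows that
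\begin{equation}\label{cov}
\E(\chi\chi')=r\,\E(\chi\psi_-)\,\E(\chi'\psi_+),\qquad\chi\in{\cal H}_-,\ \chi'\in{\cal H}_+.
\end{equation}

Passing to the other variant preserves the law of $(S,W_-)$, and turns the law of $(S,W_+)$ into that of $(-S,W_+)$. It thus changes the sign of \eqref{cov} and preserves all the other covariances within and between the three subspaces. So $\psi_-$ and $\psi_+$ have correlation $r$ under $P$ and $-r$ under $P^*$. Their orthogonal complement in ${\cal H}$, and the covariance on it, are the same under both laws.

Let $Z_n$ be any finite vector of statistics $n^{-1/2}\sum_i\psi(U_i,V_i)$, with $\psi\in{\cal H}$. By the above, the distance between its two normal limits is at most the distance between the standard bivariate normal laws with correlations $r$ and $-r$. The best test between the latter uses the sign of the product of the coordinates. By Sheppard's formula, both its error probabilities are $\pi^{-1}\arccos r$, and the distance is $t_0=1-2\pi^{-1}\arccos r$. The test based on the sign of
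$$\Big\{\sum_i\psi_-(U_i,V_i)\Big\}\Big\{\sum_i\psi_+(U_i,V_i)\Big\}$$
depends only on the two lists, and attains these errors in the limit.

We next show that no test does better. Both variants have the same positive overlap, so Lemma \ref{lem:kernel} applies to their densities $k$ and $k^*$. We use spectral statistics, as in \cite{JWX}. Write the singular value decomposition as $k=1+\sum_{j\ge1}s_je_j\otimes e_j'$, and let $Z_n$ collect the normalized sums of $e_j(U_i)$ and of $e'_j(V_i)$, for $j\le d$. Under $\mu^n\otimes\nu^n$ its limit is standard normal. Under $P$ its limit has a density $\lambda$ relative to the standard normal law, with $\|\lambda\|^2=\prod_{j\le d}(1-s_j^2)^{-1}$. For bounded continuous $g$, expanding the square and using \eqref{second} gives
$$\limsup_n\|L_n(k)-g(Z_n)\|^2\le\prod_{j\ge1}(1-s_j^2)^{-1}-\|\lambda\|^2+\|\lambda-g\|^2.$$
The right side can be made arbitrarily small, and the same argument applies to $k^*$.

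Given $\epsilon>0$, we thus find a single vector $Z_n$ and bounded continuous $g,g^*$ such that, for large $n$, $g(Z_n)$ and $g^*(Z_n)$ are within $\epsilon$ of $L_n(k)$ and $L_n(k^*)$ in $L^2$. The function $b=(g-g^*)/\max\{|g-g^*|,\epsilon\}$ is continuous, with $|b|\le1$ and $|g-g^*|\le b(g-g^*)+\epsilon$. Consequently
$$2\,\TV(P^{[n]},P^{*[n]})\le5\epsilon+\E\,b(Z_n)-\E^*b(Z_n)\le5\epsilon+2t_0+o(1).$$
This proves the formula for the limit.

For the bounds on $r$, note that $\E S^2=2p(1-p)$. The variable $\E(S\mid W_-)=h(U)\ind_{\{T=1\}}$ has second moment $2(1-p)\rho_-$. The additive function $h(U)\ind_{\{U<c\}}+h(V)\ind_{\{V<c\}}$ has variance $2\rho_-(1-\rho_-)$, and its covariance with $S$ is $2(1-p)\rho_-$. Hence
$$\frac{(1-p)\rho_-}{p(1-\rho_-)}\le r_-^2\le\frac{\rho_-}p.$$
The same holds for $r_+$ and $\rho_+$, with $p$ and $1-p$ interchanged. Finally, $\rho_-\le p$ and $\rho_+\le1-p$. Equality in both would give $|h|=1$ almost everywhere, which means that $F_1$ and $F_2$ are mutually singular. \hfill$\Box$

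\section{Two examples}

We end with the two models simulated in \cite{DH}. For $F_1(x)=x$ and $F_2(x)=x^2$ on $[0,1]$, the assumptions of Theorem \ref{thm:eff} hold. On separated sets, no other use of $F_n^{(1)}$ and $F_n^{(2)}$ has a smaller local asymptotic minimax risk than $G_{1n}$ and $G_{2n}$.

The beta distributions $B(4,4)$ and $B(0.25,0.25)$ cross at $1/2$, where their densities are smooth, positive and unequal. After an affine change of scale they form a regular crossing, for every $\beta$ and suitable $\kappa$ and $M$. By Theorem \ref{thm:explicit}, the error of $G_{2n}$ at $1/2$ has order $n^{-1/4}$, and the corrected estimators reduce it to $O(n^{-1/3})$. By Theorem \ref{thm:rates} and the remark after it, the rate $n^{-1/2}$ can be attained uniformly on a neighbourhood of this pair in ${\cal C}_\beta$ only if $m/n$ stays bounded away from zero. Numerical integration gives $\rho_-=\rho_+\approx0.26$. By Theorem \ref{thm:test}, the best choice between the two variants from the two lists has a limiting error probability between about $0.32$ and $0.38$, even when both variants are known exactly.

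\end{document}
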